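# A short finiteness proof for Forgó's cutting plane method

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A continuous quasiconvex function $f$ on $E^n$ attains its maximum over a nonempty bounded polyhedron $L$ at a vertex. The problem

$$f(\mathbf x)\to\max\quad\text{subject to}\quad \mathbf x\in L \tag{1.1}$$

can therefore be solved by listing the vertices. The cutting plane methods that go back to Tuy [2] and Ritter [3] try to avoid this by discarding parts of $L$. Their finiteness is a delicate matter (see [4], [5]).

Forgó [1] applies Tuy's cut when its normal is no longer than a fixed number $T$, and otherwise cuts through the neighbours of the current vertex. His main result, Theorem 1 of [1], says that this procedure terminates. His proof, the only one known to me, treats the first cut by a lemma on orthogonal projections and a cluster point argument. For the second cut it appeals to a decomposition of the polyhedron into finitely many simplices.

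This note proves the same theorem, under the same hypotheses, by counting. Cover $L$ by finitely many small cells. Then

- a cut of the first kind empties a cell;
- a cut of the second kind removes a vertex and creates none.

Each assertion concerns a single step and follows from one formula. No projection, limit or decomposition into simplices is needed.

The simplification lies in the argument, and its ingredients are known. The division into two cases and the use of Schwarz's inequality are Forgó's. Boundedness of the normals is also a standard finiteness condition for Tuy's cuts (see [5], Chapter V). Cutting through the neighbours of a simple vertex is known in polytope theory as a deep truncation (see [6], Section 3). No result of these works is assumed below.

## 2. The procedure and its finiteness

Consider (1.1) with $L=\{\mathbf x\mid \mathbf{Ax}\le \mathbf b\}$ nonempty and bounded, $\mathbf A$ an $m$ by $n$ matrix, and $f$ continuous and quasiconvex on $E^n$. Thus every set $\{\mathbf x\mid f(\mathbf x)\le C\}$ is closed and convex. An asterisk denotes transposition, $|\cdot|$ the Euclidean norm and $\mathbf e_j$ the $j$th unit vector. A vertex is *nondegenerate* if exactly $n$ constraints are active at it.

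We first recall the procedure of [1]. Fix $T>0$ and put $L_0=L$. As long as $L_k\ne\emptyset$, the next polyhedron is obtained as follows.

**Choice of a vertex.** Examine vertices of $L_k$, in any order, until a nondegenerate vertex $\mathbf v$ is found. If there is none, all vertices have been examined and the procedure ends by full enumeration. We record this by putting $L_{k+1}=\emptyset$.

Otherwise let $\mathbf A_1$ be the nonsingular matrix of the constraints active at $\mathbf v$, and let $\mathbf u_j=-\mathbf A_1^{-1}\mathbf e_j$. Every $\mathbf x\in L_k$ can be written as

$$\mathbf x=\mathbf v+\sum_{j=1}^n y_j\mathbf u_j,\qquad \mathbf y=\mathbf A_1(\mathbf v-\mathbf x)\ge \mathbf 0. \tag{2.1}$$

The vertices adjacent to $\mathbf v$ are $\mathbf v_j=\mathbf v+\alpha_j\mathbf u_j$, where $0<\alpha_j<\infty$ $(j=1,\dots,n)$. They are examined too.

**Choice of a cut.** Let $C_k$ be the largest value of $f$ at the points examined so far, and put

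$$t_j=\sup\{t\ge0\mid f(\mathbf v+t\mathbf u_j)\le C_k\}\ge\alpha_j,\qquad \mathbf t^*=(1/t_1,\dots,1/t_n),$$

with $1/\infty=0$. Form $L_{k+1}$ by adding to the constraints of $L_k$ the inequality

$$\sum_{j=1}^n y_j/t_j\ge1\qquad\text{if } |\mathbf t^*\mathbf A_1|\le T, \tag{2.2}$$

$$\sum_{j=1}^n y_j/\alpha_j\ge1\qquad\text{if } |\mathbf t^*\mathbf A_1|>T. \tag{2.3}$$

Both cuts exclude $\mathbf v$, at which $\mathbf y=\mathbf 0$.

**Theorem 1** (Forgó). *For every $T>0$ and every choice of vertices in this procedure, $L_p=\emptyset$ for some $p\ge1$.*

*Proof.* Cover the bounded set $L$ by finitely many sets of diameter less than $1/T$, called cells.

After a cut (2.2), every $\mathbf x\in L_{k+1}$ satisfies

$$1\le \mathbf t^*\mathbf A_1(\mathbf v-\mathbf x)\le T\,|\mathbf v-\mathbf x|. \tag{2.4}$$

Hence a cell containing $\mathbf v$ meets $L_k$ but no later polyhedron. So there are at most as many cuts (2.2) as cells.

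After a cut (2.3), let $\mathbf x$ be a vertex of $L_{k+1}$. If the new constraint is inactive at $\mathbf x$, then $\mathbf x$ is already a vertex of $L_k$. If it is active, then (2.1) gives

$$\mathbf x=\sum_{j=1}^n \frac{y_j}{\alpha_j}\,\mathbf v_j. \tag{2.5}$$

This is a convex combination of the points $\mathbf v_j\in L_{k+1}$, so the vertex $\mathbf x$ is one of them and is again a vertex of $L_k$. Since $\mathbf v$ has been removed, the number of vertices decreases. So every unbroken series of cuts (2.3) is finite, and the procedure terminates. ∎

For completeness we verify that the procedure solves the problem.

**Corollary.** *On termination, the best point examined is an optimal solution of (1.1).*

*Proof.* All examined points belong to $L$. By Theorem 1, any $\mathbf x\in L$ lies in $L_k\setminus L_{k+1}$ for some $k$. If this step was a full enumeration, then $\mathbf x$ is a convex combination of examined points, and by quasiconvexity it is no better than the best of them.

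Otherwise $\sum_j y_j/t_j<1$, whichever cut was used, because $t_j\ge\alpha_j$. Replace the infinite $t_j$ by finite numbers so large that this inequality still holds. By (2.1), $\mathbf x$ is then a convex combination of $\mathbf v$ and the points $\mathbf v+t_j\mathbf u_j$. At all these points $f\le C_k$, so $f(\mathbf x)\le C_k$. ∎

**Remarks**

1. The vertex count also completes a step of [1]. There the finiteness of a series of cuts (2.3) is inferred from the facts that each cut removes a simplex and that a polyhedron is a finite union of simplices. These facts alone do not suffice: infinitely many simplices can be cut off a segment by repeated halving. What matters is that no new vertex appears, and (2.5) shows this.

2. The proof of Theorem 1 uses neither $f$ nor the rule defining the $t_j$. It therefore also covers the modified $t_j$ used for fixed charge problems in Section 5 of [1].

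3. Inequality (2.4) does not require nondegeneracy. It therefore also bounds the number of cuts in each pass of the methods in Sections 6 and 7 of [1], where every cut has a normal of length at most $T$.

## 3. An example without the threshold

Cut (2.2) is at least as deep as cut (2.3), so one might hope to drop the cells and count vertices only. The following example shows that the bound $T$ has to enter the proof. If (2.2) is applied in every step, a suitable choice of nondegenerate vertices makes the procedure infinite.

Let $n=3$ and $f(\mathbf x)=-x_3$. For $s>0$ let $P(s)$ be defined by

$$\mathbf x\ge\mathbf 0,\qquad x_1+2x_2+sx_3\le1,\qquad 2x_1+x_2+2sx_3\le1. \tag{3.1}$$

The point $\mathbf v=\left(0,\frac13,\frac1{3s}\right)$ is a nondegenerate vertex of $P(s)$, with neighbours

$$\mathbf v_1=\left(\tfrac13,\tfrac13,0\right),\qquad \mathbf v_2=\left(0,\tfrac12,0\right),\qquad \mathbf v_3=\left(0,0,\tfrac1{2s}\right).$$

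The best value found is $0$. Hence $t_1=\alpha_1$ and $t_2=\alpha_2$, while $t_3=\infty$ because $x_3$ increases from $\mathbf v$ to $\mathbf v_3$. The plane of cut (2.2) thus passes through $\mathbf v_1$ and $\mathbf v_2$ and is parallel to $\mathbf v_3-\mathbf v$. The cut is

$$x_1+2x_2+4sx_3\le1. \tag{3.2}$$

The remaining polyhedron is $P(2s)$ with $x_1$ and $x_2$ interchanged. The superseded constraint $x_1+2x_2+sx_3\le1$ is inactive at every remaining point with $x_3>0$, so it does not make any of the later vertices $\mathbf v$ degenerate. Starting from $L=P(1)$, the step can therefore be repeated forever. The normals in (3.2) have length $\sqrt{5+16s^2}$ with $s=1,2,4,\dots$, and eventually exceed any fixed $T$.

The example uses the exact level $C_k$. It does not decide the question on the "ε optimal" variant raised in Remark 5 of Section 2 of [1].

## 4. The number of steps

The counting proof gives an a priori bound for the procedure of Section 2. Let $L$ lie in a cube of edge $D$, and divide each edge into $\lfloor TD\sqrt n\rfloor+1$ equal parts. The resulting subcubes have diameter less than $1/T$, so cut (2.2) is applied at most

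$$N=\left(\lfloor TD\sqrt n\rfloor+1\right)^n$$

times. The polyhedron $L_k$ has at most $\binom{m+k}{n}$ vertices, and this bounds the length of a series of cuts (2.3) starting from it. Consequently, if

$$k_0=0,\qquad k_{i+1}=k_i+\binom{m+k_i}{n}+1,$$

then $p\le k_{N+1}$. This bound is far too large to guide computation, but it depends only on $m$, $n$ and $TD$, and not on the objective function or the choice of vertices.
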